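# The Product-Limit Likelihood For Graphical Models: Variational Independence On Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Chen likelihood describes a Markov random field by one univariate conditional density per vertex and one generalized odds ratio per clique. Its terms can be chosen freely for categorical data. For counts and real-valued data they cannot, because their product may fail to be integrable. We show that detecting this failure is undecidable, and that no continuous parameterization by local terms avoids it.

We then remove the constraint. We keep all the odds ratio terms and replace each univariate term by an explicit functional of product-limit type. For every conditional Markov random field and every Lauritzen-Wermuth-Frydenberg chain graph, the resulting map is a bijection from the model onto a full Cartesian product. It covers all positive distributions on countable state spaces, and all kernels with locally bounded logarithm on general ones. No moment, growth or tail condition is imposed.

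For undirected graphs and Markov equivalence classes of directed acyclic graphs, the likelihood involves only integrals over bounded sets. In these cases we also give a version that preserves smoothness and uses no ordering of the variables.

## 1 INTRODUCTION

A likelihood is easiest to use when its pieces can be modeled separately. Each piece can then receive its own regression or prior, and every combination defines a distribution. Shpitser (2023) proposed such a likelihood for Markov random fields (MRFs) by connecting the clique expansion of Lauritzen (1996) with the odds ratio decomposition of Chen (2007). The main results of that paper, its Corollaries 1–3, state that the terms of this Lauritzen-Chen (L-C) likelihood are non-redundant and variationally independent for conditional MRFs and chain graphs. This gives likelihoods shared by Markov equivalent directed acyclic graphs (DAGs).

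Variational independence here tacitly requires a finite normalizing constant. That is automatic for finite tables and for bounded interactions, but otherwise it constrains the terms jointly. Two cases are familiar. A Gaussian precision matrix must be positive definite, and the auto-Poisson model cannot have positive interactions (Besag, 1974; Yang et al., 2015).

Earlier remedies are of two kinds. One limits the growth of the interactions (Inouye et al., 2016), and so describes a submodel. The other replaces univariate conditionals by marginals, as is classical for contingency tables (see Bergsma and Rudas, 2002). For two variables on general spaces, Osius (2004) did this under integrability conditions, and Ghosal et al. (2022) dispensed with finite entropy for continuous kernels. For many variables, the closest result is that of Sei and Yano (2024), whose hypotheses are integrability conditions linking the interactions to the marginals. In these results the density is the implicit solution of a system of integral equations. They also do not treat conditional models in which neighbors have different parents, where the marginals cannot be chosen freely.

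In this paper we prove variational independence for all the graphs considered by Shpitser (2023), with the same interaction terms and with no condition linking different terms (Theorem 2). For finite tables the result reduces to the L-C theorem.

The construction borrows an idea from competing risks. Dependent risks have an independent counterpart with the same observable law (Tsiatis, 1975), given by the product-limit formula (Kaplan and Meier, 1958). Zheng and Klein (1995) reverse this passage for a known copula, and we reverse it for known clique interactions. Matching sizes one coordinate at a time is also in the spirit of Kadec (1967).

Section 2 fixes notation. Section 3 describes the L-C terms and shows why no local modification of them suffices. Section 4 defines the new terms, Section 5 contains the main results, and Section 6 treats chain graphs and DAGs. We end with examples and a discussion of limitations.

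## 2 PRELIMINARIES

A conditional undirected graph (CUG) $\mathcal G$ has random vertices $V_1,\dots,V_K$, which we identify with their indices, and finitely many fixed vertices. Undirected edges join random vertices. Directed edges point from fixed to random vertices. For a clique $C$ of random vertices, $C^*=\bigcap_{k\in C}\mathrm{pa}(k)$, and $\emptyset^*$ is the set of all fixed vertices.

We say $\mathcal G$ has *common parents* if every fixed vertex is a parent of every random vertex. Undirected graphs are a special case. Values of the random and fixed variables are written $v$ and $w$.

Each variable $U$ has a state space with a $\sigma$-finite measure $\mu_U$. We fix a partition of this space into *shells* $S_{U,0},S_{U,1},\dots$ of finite positive measure. Either there is one shell and $U$ is *bounded*, or there are infinitely many and $U$ is *unbounded*. Put $B_{U,n}=\bigcup_{l\le n}S_{U,l}$. A *box* is a product of such sets, and $R_n=\prod_{k}B_{k,n}$.

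We also fix a reference distribution $\nu_U$ on $S_{U,0}$. A point mass at $u^*$ gives the reference value of the L-C likelihood. The *standard setting* uses point masses and three kinds of variables:

- finite variables, with one shell;
- counts, with $u^*=0$ and $S_{U,n}=\{n\}$;
- Euclidean variables with Lebesgue measure, where $B_{U,n}$ is the closed ball of radius $n+1$ about $u^*$.

Integrals are against the measures $\mu_U$. Equalities, bounds, suprema and infima are understood up to null sets of $\bigotimes_U(\mu_U+\nu_U)$. When each $\nu_U\ll\mu_U$, this is the usual identification of densities. A point reference for a continuous variable requires a version of the density on the reference slices, as in the L-C likelihood; for a continuous density we take the continuous version. Essential suprema over some coordinates of a box are measurable in the others, being limits of $L^q$ norms.

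A function is *bounded both ways* on a set if it is bounded above and bounded away from zero there. A positive measurable function is *regular* if it is bounded both ways on every box. In the standard setting every positive continuous function is regular. In particular, every positive function of discrete variables is regular.

The conditional MRF model $\mathcal M(\mathcal G)$ consists of the conditional densities

$$p(v\mid w)=\prod_{C}\psi_C(v_C,w_{C^*}),$$

where $C$ ranges over cliques, including $\emptyset$, and each $\psi_C$ is regular.

## 3 THE LAURITZEN-CHEN TERMS AND VARIATIONAL INDEPENDENCE

Functionals $t_1,\dots,t_m$ on a model are *non-redundant and variationally independent* if $p\mapsto(t_1(p),\dots,t_m(p))$ is a bijection onto the product of their ranges. Every choice of the terms is then congenial, meaning that it defines a member of the model.

Let $E_k$ integrate $v_k$ against $\nu_k$, and set

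$$\Delta_C=\prod_{k\in C}(I-E_k)\prod_{k\notin C}E_k,\qquad \phi_C=\exp(\Delta_C\log p).$$

With point references, these are the terms of Lauritzen (1996) and Shpitser (2023). We call $\phi_C$ an *interaction* when $|C|\ge2$. The *main effect* of $V_k$ is $a_k=\phi_{\{k\}}/\int_{S_{k,0}}\phi_{\{k\}}\,dv_k$. We use three classes of functions:

- $\mathcal I_C$, for a clique with $|C|\ge2$: regular functions $\phi(v_C,w_{C^*})$ with $E_k\log\phi=0$ for all $k\in C$;
- $\mathcal A_k$: regular functions $a(v_k,w_{\mathrm{pa}(k)})$ with $\int_{S_{k,0}}a\,dv_k=1$;
- $\mathcal D_k$: regular conditional densities $r(v_k\mid w_{\mathrm{pa}(k)})$.

Write

$$\Phi=\prod_{|C|\ge2}\phi_C,\qquad f=\Phi\prod_k a_k,\qquad Z(w)=\int f(v,w)\,dv. \tag{1}$$

The next lemma is the known decomposition, with its side condition made explicit. A proof is in the Appendix.

**Lemma 1.** *The map $p\mapsto((a_k),(\phi_C))$ is a bijection from $\mathcal M(\mathcal G)$ onto the set of elements of $\prod_k\mathcal A_k\times\prod_C\mathcal I_C$ for which $Z$ is bounded on every box. Its inverse is $p=f/Z$.*

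The L-C likelihood uses the interactions together with the baseline conditionals $p(v_k\mid v^*_{-k},w)=a_k/\int a_k\,dv_k$. Normalizing each $a_k$ separately does not remove the condition on $Z$.

**Proposition 1.** *(a) If an undirected graph has two adjacent unbounded vertices, its L-C terms are variationally dependent.*

*(b) No algorithm decides whether an L-C specification for counts is congenial, even if the baseline conditionals are geometric and the log-interactions are integer polynomials.*

*Proof:* (a) Let the vertices be $1$ and $2$. Put $\phi_{\{1,2\}}=4^n$ on $S_{1,n}\times S_{2,n}$ for each $n$, and $1$ elsewhere. Let all other interactions be $1$. For $k=1,2$, let $b_k$ and $b_k'$ be densities, constant on shells, that give the $n$th shell mass proportional to $2^{-n}$ and $4^{-n}$ respectively. The baselines $(b_1,b_2')$ and $(b_1',b_2)$ give $Z<\infty$, while $(b_1,b_2)$ gives $Z=\infty$.

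(b) It is undecidable whether an integer polynomial $D(x_1,\dots,x_m)$ has a zero in the non-negative integers (Matiyasevich, 1970). We may assume $D(0)\neq0$. The function $\exp\{-\sum_i x_i-D(x)^2y\}$ of counts $(x,y)$ has geometric baselines. Grouping its remaining monomials by the variables they contain gives polynomial log-interactions. Its sum is finite exactly when $D$ has no zero. $\square$

Each L-C term can be computed from the conditional law of one variable given the others. We next show that a far weaker kind of locality is already impossible. Give spaces of regular functions the topology of uniform convergence of logarithms on each box.

**Theorem 1 (no local parameterization).** *Let $\mathcal G$ be a connected undirected graph on $K\ge2$ unbounded variables. Suppose $(t_1,\dots,t_m)$ is a homeomorphism from $\mathcal M(\mathcal G)$ onto a product of topological spaces. Then some $t_j$ is not a function of $p(v_{-k}\mid v_k)$ for any $k$.*

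*Proof:* Let $\ell_k$ be the index of the shell containing $v_k$, let $T$ be a spanning tree, and put

$$h=\prod_k\mu_k(S_{k,\ell_k})^{-1}\prod_{ij\in T}2^{-|\ell_i-\ell_j|},\qquad g_n=2^{-\max(\ell_1-n,\,0)}.$$

Summing from the leaves of $T$ toward $k$ shows that the integral of $h$ over $\{\ell_k=l\}$ lies in $[1,3^{K-1}]$, for all $k$ and $l$. So there are densities in $\mathcal M(\mathcal G)$ with

$$p_n\propto hg_n,\qquad p_{n,k}\propto hg_n2^{-\ell_k},\qquad p_{\infty,k}\propto h2^{-\ell_k}.$$

The densities $p_n$ and $p_{n,k}$ have the same conditional law given $V_k$. Also $p_{n,k}\to p_{\infty,k}$, since the normalizing constants converge and $g_n$ is eventually $1$ on each box.

Suppose each $t_j$ is a function of the conditional law given some $V_{k(j)}$. Then $t_j(p_n)=t_j(p_{n,k(j)})$ converges for every $j$. The range is a product and the inverse map is continuous, so $p_n$ converges in $\mathcal M(\mathcal G)$. But $\int hg_n\ge n+1$, so $p_n\to0$ on every box, a contradiction. $\square$

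Some terms must therefore be global. We will see that only the univariate ones need to be.

## 4 THE PRODUCT-LIMIT DECOMPOSITION

We first illustrate the construction on two counts. Take any positive odds ratio $\phi(x,y)$ and any positive mass functions $r_1,r_2$, with distribution functions $F_1,F_2$. Set $\alpha_0=r_1(0)$ and $\alpha_0'=r_2(0)$. For $n=1,2,\dots$, define in turn

$$\alpha_n=\frac{r_1(n)F_2(n-1)}{\sum_{y<n}\alpha'_y\,\phi(n,y)},\qquad \alpha'_n=\frac{r_2(n)F_1(n)}{\sum_{x\le n}\alpha_x\,\phi(x,n)}. \tag{2}$$

The table $p(x,y)=\alpha_x\alpha'_y\phi(x,y)$ grows by one row or column at a time. Each addition receives the mass it would have under $r_1r_2$. Hence $p$ sums to $1$, however fast $\phi$ grows.

Conditional models pose a further problem. Applying (2) separately for each $w$ would make the main effect of $V_k$ depend on variables outside $\mathrm{pa}(k)$. A single function $a_k(\cdot,w_{\mathrm{pa}(k)})$ must instead serve infinitely many values of $w$, each with its own integrability constraint. We handle this by ordering the shells of the fixed variables as well.

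A *step* is a pair $(U,n)$ with $U$ unbounded and $n\ge1$. Order steps by $n$, break ties by a fixed numbering of the variables, and place a symbol $0$ before all steps. Each step then has finitely many predecessors.

For a vector $x$ of values of any set of variables, its *stage* $\mathrm{st}(x)$ is the last step $(U,n)$ with $x_U\in S_{U,n}$, or $0$ if there is none. The set $\Omega_s=\{w:\mathrm{st}(w)=s\}$ is a product set inside a box. Every box of fixed values is covered by finitely many such sets.

The *active set* $A$ at $w$ is $\{1,\dots,K\}$ if $\mathrm{st}(w)=0$. It is the set of children of $W$ if $\mathrm{st}(w)=(W,m)$. Thus

$$\mathrm{st}(w_{\mathrm{pa}(k)})=\mathrm{st}(w)\ \text{ if } k\in A,\qquad \mathrm{st}(w_{\mathrm{pa}(k)})\prec\mathrm{st}(w)\ \text{ if } k\notin A. \tag{3}$$

For unbounded $k\in A$ and $n\ge1$, define

$$q_{k,n}(w)=\frac{P(\mathrm{st}(V_A)\preceq(k,n)\mid w)}{P(\mathrm{st}(V_A)\prec(k,n)\mid w)},\qquad Q_{k,n}=\prod_{l=1}^nq_{k,l}. \tag{4}$$

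Put $Q_{k,0}=1$, and put $Q_{k,n}=1$ for bounded $k$. A subscript $\infty$ denotes the increasing limit in $n$. The ratios in (4) telescope, so

$$\prod_{k\in A}Q_{k,\infty}(w)=\frac1{P(\mathrm{st}(V_A)=0\mid w)}. \tag{5}$$

For a value $u$ of $\mathrm{pa}(k)$, let

$$\Gamma_k(u)=\{w: w_{\mathrm{pa}(k)}=u,\ \mathrm{st}(w)=\mathrm{st}(u)\}.$$

Vertex $k$ is active on this set, and the coordinates outside $\mathrm{pa}(k)$ range over a box. Taking the supremum over those coordinates, define

$$\rho_{k,n}(u)=\sup_{w\in\Gamma_k(u)}Q_{k,n}(w),\qquad \rho_{k,-1}=0. \tag{6}$$

The *product-limit term* of $V_k$ is

$$r_k(v_k\mid u)=\frac{\rho_{k,n}(u)-\rho_{k,n-1}(u)}{\rho_{k,\infty}(u)}\cdot\frac{a_k(v_k,u)}{\int_{S_{k,n}}a_k(x,u)\,dx},\qquad v_k\in S_{k,n}. \tag{7}$$

Within each shell it is proportional to the baseline conditional. Only the masses of the shells have changed.

**Lemma 2.** *If $p\in\mathcal M(\mathcal G)$, then $r_k\in\mathcal D_k$ for every $k$.*

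*Proof:* If $k$ is bounded, then $r_k=a_k$. Otherwise, fix a stage $s$ at which $k$ is active. Each non-empty event $\{\mathrm{st}(V_A)=t\}$ contains a product of shells, so its probability is bounded away from zero on $\Omega_s$. Hence $q_{k,n}-1$ is bounded both ways on $\Omega_s$, and $Q_{k,\infty}$ is bounded there by (5).

Since $Q_{k,n}-Q_{k,n-1}\ge q_{k,n}-1$, both $\rho_{k,n}-\rho_{k,n-1}$ and $\rho_{k,\infty}$ are bounded both ways on the values $u$ of stage $s$. A box meets finitely many stages, so $r_k$ is regular. Its shell masses sum to $1$. $\square$

## 5 VARIATIONALLY INDEPENDENT LIKELIHOODS FOR CONDITIONAL MRFS

**Theorem 2 (product-limit factorization of conditional MRFs).** *For every CUG $\mathcal G$, the map $p\mapsto((r_k),(\phi_C))$ is a bijection*

$$\mathcal M(\mathcal G)\ \longrightarrow\ \prod_{k=1}^K\mathcal D_k\ \times\prod_{C\text{ a clique},\,|C|\ge2}\mathcal I_C .$$

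*In particular, these terms are non-redundant and variationally independent. The inverse is given by (1) and the recursion (8), (10), (11) below.*

*Proof:* The map takes values in the product by Lemmas 1 and 2. Fix any $r_k\in\mathcal D_k$ and $\phi_C\in\mathcal I_C$, and now define

$$\rho_{k,n}(u)=r_k(B_{k,n}\mid u)/r_k(B_{k,0}\mid u).$$

By Lemma 1 and (7), densities with these terms correspond exactly to main effects of the form

$$a_k(v_k,u)=c_{k,n}(u)\,r_k(v_k\mid u)\ \text{ on } S_{k,n},\qquad c_{k,0}(u)=1/r_k(B_{k,0}\mid u), \tag{8}$$

that meet three requirements. The multipliers $c_{k,n}$ are regular, $Z$ is bounded on boxes, and

$$\sup_{w\in\Gamma_k(u)}Q_{k,n}(w)=\rho_{k,n}(u)\qquad\text{for all steps }(k,n)\text{ and all }u. \tag{9}$$

Here the ratios (4) are computed from $f$, as $Z$ cancels. We show that exactly one family of multipliers meets these requirements.

We use induction on the stage $s$ of the fixed variables. The hypothesis is that, at each earlier stage $s'$:

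- equations (9) have determined the multipliers uniquely on the values $u$ of stage $s'$;
- each $c_{k,n}$ is bounded both ways on those values;
- $Z$ is bounded on $\Omega_{s'}$.

Let $A$ be the active set on $\Omega_s$. By (3), the main effects of inactive vertices are already determined on $\Omega_s$. Only those of active vertices remain.

*Step 1: partial integrals are finite.* Let $t$ be $0$ or a step of a vertex in $A$. Suppose that the active multipliers up to and including $t$ have been given any values that are bounded both ways at stage $s$. We claim that

$$\int_{\mathrm{st}(v_A)=t}f(v,w)\,dv$$

is bounded both ways on $\Omega_s$.

The lower bound holds because the domain contains a product of shells. If $s=0$, the domain lies in a box, which gives the upper bound.

Let $s=(W,m)$. Obtain $w'$ from $w\in\Omega_s$ by moving its $W$ coordinate to a point of $S_{W,0}$. Then $\mathrm{st}(w')\prec s$, so $f(\cdot,w')$ is already defined. A factor of $f$ can depend on $w_W$ only if all its random arguments are children of $W$. All other factors cancel from $f(v,w)/f(v,w')$.

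The surviving factors involve only $v_A$, $w$ and $w'$. On the domain of integration these lie in a box, and the surviving factors are bounded both ways there. Hence, for a constant $M$,

$$\int_{\mathrm{st}(v_A)=t}f(v,w)\,dv\le M\,Z(w').$$

The right side is bounded, because there are finitely many earlier stages. These inequalities hold for almost every pair $(w,w'_W)$, so the claim follows by Fubini's theorem.

*Step 2: each equation determines one multiplier.* Take the steps $(k,n)$ with $k\in A$ in order. Suppose the earlier multipliers have been found, satisfy (9), and are bounded both ways. Put

$$\beta_{k,n}(w)=\frac{\int_{\mathrm{st}(v_A)=(k,n)}\Phi\,r_k\prod_{j\ne k}a_j\,dv}{\int_{\mathrm{st}(v_A)\prec(k,n)}\Phi\prod_ja_j\,dv}. \tag{10}$$

This expression and $Q_{k,n-1}$ involve only multipliers already found. Step 1, with the provisional value $c_{k,n}=1$, shows that $\beta_{k,n}$ is bounded both ways on $\Omega_s$.

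We have $q_{k,n}=1+c_{k,n}\beta_{k,n}$. So (9) is the following equation for $c=c_{k,n}(u)$:

$$\sup_{w\in\Gamma_k(u)}Q_{k,n-1}(w)\,\{1+c\,\beta_{k,n}(w)\}=\rho_{k,n}(u).$$

At $c=0$ the left side equals $\rho_{k,n-1}(u)<\rho_{k,n}(u)$. It is a supremum of affine functions of $c$ whose slopes lie between two positive constants. It is therefore continuous, strictly increasing and unbounded. The unique solution is the largest $c$ for which the left side is at most $\rho_{k,n}(u)$, namely

$$c_{k,n}(u)=\inf_{w\in\Gamma_k(u)}\frac{\rho_{k,n}(u)/Q_{k,n-1}(w)-1}{\beta_{k,n}(w)}. \tag{11}$$

Since $1\le Q_{k,n-1}\le\rho_{k,n-1}$, the numerator lies between $r_k(S_{k,n}\mid u)/r_k(B_{k,n-1}\mid u)$ and $\rho_{k,n}(u)$. Thus $c_{k,n}$ is measurable and bounded both ways at stage $s$.

*Step 3: the total mass is finite.* All multipliers of stage $s$ are now determined. By (9),

$$Q_{k,\infty}(w)\le1/r_k(B_{k,0}\mid w_{\mathrm{pa}(k)})\qquad(k\in A,\ w\in\Omega_s).$$

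Telescoping and monotone convergence give

$$Z(w)=\Big(\int_{\mathrm{st}(v_A)=0}f\,dv\Big)\prod_{k\in A}Q_{k,\infty}(w)\ \le\ \frac{\int_{\mathrm{st}(v_A)=0}f\,dv}{\prod_{k\in A}r_k(B_{k,0}\mid w_{\mathrm{pa}(k)})}. \tag{12}$$

By Step 1 and the regularity of the $r_k$, this is bounded on $\Omega_s$. The induction is complete.

Each box meets finitely many stages, so the multipliers are regular and $Z$ is bounded on boxes. This proves existence. Every multiplier was forced by its equation, which proves uniqueness. $\square$

If $V_k$ is bounded and point references are used, $r_k$ is the L-C baseline conditional. So Theorem 2 contains the L-C theorem for finite tables. If $V_k$ has no neighbors, (4)–(7) give $r_k=p(v_k\mid w_{\mathrm{pa}(k)})$. In particular, $p=\prod_kr_k$ when all interactions equal $1$.

With common parents the suprema disappear, and more can be said.

**Corollary 1.** *Suppose $\mathcal G$ has common parents.*

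*(a) The stage of $V$ has the same law under $p(\cdot\mid w)$ as under $\prod_kr_k(\cdot\mid w)$. In particular, for all interactions,*

$$P(V\in R_n\mid w)=\prod_kr_k(B_{k,n}\mid w). \tag{13}$$

*(b) The restriction of $p(\cdot\mid w)$ to $R_n$ is computed from the restrictions of the terms to $R_n$ by (8), (10) and*

$$c_{k,l}(w)=\frac{r_k(S_{k,l}\mid w)}{r_k(B_{k,l-1}\mid w)\,\beta_{k,l}(w)},\qquad Z(w)=\frac{\int_{R_0}f\,dv}{\prod_kr_k(B_{k,0}\mid w)}. \tag{14}$$

*(c) If there are no fixed vertices, the bijection of Theorem 2 is a homeomorphism.*

*Proof:* All vertices are active and $\Gamma_k(w)=\{w\}$. Hence $q_{k,n}=r_k(B_{k,n}\mid w)/r_k(B_{k,n-1}\mid w)$, which is also the value of (4) under $\prod_kr_k$. These ratios determine the law of the stage, because $P(\mathrm{st}(V)\preceq t\mid w)=\prod_{t'\succ t}q_{t'}^{-1}$. This proves (a).

Part (b) follows from (11) and (12), where equality now holds.

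For (c), the inverse map is continuous by (b): on each box it is a finite composition of products, ratios and integrals over subsets of a box. For the same reason $a_k$, $\phi_C$, $Q_{k,n}$ and $P(R_n)$ are continuous in $p$. Finally, $Q_{k,n}\le Q_{k,\infty}\le Q_{k,n}/P(R_n)$ and $P(R_n)\to1$. So $Q_{k,\infty}$ is continuous in $p$, and by (7) so is $r_k$. $\square$

In this case $r_k(B_{k,n}\mid w)=\prod_{l>n}(1-h_{k,l})$, where $h_{k,l}=1-1/q_{k,l}$ is a reverse hazard of the stage. This is the product-limit formula.

For counts, (14) makes the likelihood a rational function of finitely many values of the terms. Data bounded by $N$ need $KN+1$ sums over finite product sets for each $w$, and the sum-product algorithm applies to each sum. No infinite series is truncated.

The multipliers above jump between shells and depend on the numbering of the variables. Both features can be removed, at the cost of solving one monotone scalar equation per level $n$.

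In the standard setting, define functions $\chi_{k,n}$ for $n\ge1$ as follows. For a finite variable, $\chi_{k,n}=0$. For a count, it is the indicator of $\{n\}$. For a Euclidean variable, it is $\exp\{-1/(|v_k-v_k^*|^2-n^2)\}$ when $|v_k-v_k^*|>n$, and $0$ otherwise. For unbounded $k$, this function vanishes on $B_{k,n-1}$ and is positive on $S_{k,n}$. In the Euclidean case it is smooth.

**Theorem 3 (smooth, order-free factorization).** *In the standard setting, let $\mathcal G$ have common parents and at least one unbounded random vertex. For any continuous $\tilde r_k\in\mathcal D_k$ and continuous $\phi_C\in\mathcal I_C$, there is exactly one conditional density*

$$p(v\mid w)\propto\Phi(v,w)\prod_k\tilde r_k(v_k\mid w)\exp\Big\{\sum_{n\ge1}\lambda_n(w)\chi_{k,n}(v_k)\Big\}$$

*such that $P(R_n\mid w)=\prod_k\tilde r_k(B_{k,n}\mid w)$ for all $n\ge0$. This defines a bijection from all such tuples onto the continuous members of $\mathcal M(\mathcal G)$, and it does not depend on the numbering of the variables.*

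*For each $w$ and each $m\le\infty$, the density is $C^m$ in the Euclidean coordinates of $v$ if and only if all its terms are.*

*Proof:* Put $b_k=\tilde r_k/\tilde r_k(B_{k,0}\mid w)$. The main effects of $p$ must be $a_k=b_k\exp\{\sum_n\lambda_n\chi_{k,n}\}$. The required identities imply

$$\frac{\int_{R_n}\Phi\prod_ka_k\,dv}{\int_{R_0}\Phi\prod_ka_k\,dv}=\prod_k\int_{B_{k,n}}b_k\,dv_k\qquad(n\ge0). \tag{15}$$

Conversely, (15) implies those identities, as we see by letting $n\to\infty$. Equation $n$ involves only $\lambda_1,\dots,\lambda_n$, and equation $0$ reads $1=1$.

Suppose first that the $b_k$ are given and that equation $n-1$ holds. The function $\sum_k\chi_{k,n}$ vanishes on $R_{n-1}$ and is positive on $R_n\setminus R_{n-1}$. As $\lambda_n$ runs over $\mathbb R$, the left side of (15) therefore increases continuously and strictly, from the common value in equation $n-1$ to $\infty$. The right side exceeds that value, so there is a unique root $\lambda_n(w)$.

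The root is continuous in $w$, since the equation is jointly continuous and strictly monotone. Only finitely many $\chi_{k,n}$ are non-zero on a box, so the $a_k$ are continuous. Letting $n\to\infty$ gives $Z=\int_{R_0}f\,dv\big/\prod_k\tilde r_k(B_{k,0}\mid w)$, which is finite and continuous. Thus $p$ is a continuous member of the model, with interactions $\phi_C$.

Suppose next that a continuous $p\in\mathcal M(\mathcal G)$ is given. Its $a_k$ and $\phi_C$ are continuous. Write $b_k=a_k\exp\{-\sum_n\lambda_n\chi_{k,n}\}$. Now the left side of (15) is fixed and exceeds the value in equation $n-1$. The right side decreases strictly in $\lambda_n$, from $\infty$ to that value. Again there is a unique root, continuous in $w$.

In the limit, $\prod_k\int b_k\,dv_k=1/P(R_0\mid w)$. Each factor on the left is at least $1$ and lower semicontinuous in $w$, and their product is finite and continuous. So each factor is finite and continuous. Hence $\tilde r_k=b_k/\int b_k\,dv_k$ are the unique continuous terms that produce $p$.

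No step used a numbering of the variables. Finally, $a_k/\tilde r_k$ is smooth in $v_k$, and $p$ is $C^m$ in $v$ exactly when its main effects and interactions are. $\square$

Regularity is the only assumption in Theorem 2. The next result, proved in the Appendix, shows what remains without it. It also shows that some local assumption is needed by any likelihood that keeps the interactions.

**Proposition 2.** *Let $\mathcal G$ be undirected, use point references, and allow arbitrary positive measurable factors.*

*(a) The product-limit terms exist for every factorizing density whose main effects are integrable on shells. This includes every density whose L-C terms exist. They give a bijection from these densities onto the tuples of positive densities $r_k$ and normalized positive interactions for which $\Phi\prod_kr_k$ is integrable on every box.*

*(b) If $\mathcal G$ has a cycle of real-valued variables, there are interactions that each occur in a positive factorizing density but occur together in none.*

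## 6 LIKELIHOODS FOR CHAIN GRAPH AND BAYESIAN NETWORK MODELS

A chain graph $\mathcal H$ has directed and undirected edges and no partially directed cycle. Its *blocks* are its undirected connected components. A block $D$ and its parents form a CUG $\mathcal H_D$. The regular Lauritzen-Wermuth-Frydenberg model of $\mathcal H$ consists of the densities

$$p(v)=\prod_Dp(v_D\mid v_{\mathrm{pa}(D)}),\qquad p(v_D\mid v_{\mathrm{pa}(D)})\in\mathcal M(\mathcal H_D). \tag{16}$$

For finite variables and counts, this is the whole positive model.

**Corollary 2 (product-limit factorization of chain graph models).** *For every chain graph, the terms of the kernels in (16) give a bijection from the regular model onto $\prod_k\mathcal D_k\times\prod_C\mathcal I_C$. Here $k$ ranges over all vertices, and $C$ over the cliques of size at least two within blocks.*

*Proof:* Any choice of kernels multiplies to a density. The kernels are recovered from that density by integrating out blocks in reverse topological order and taking ratios. Now apply Theorem 2 to each kernel. $\square$

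Andersson et al. (1997) show that a Markov equivalence class of DAGs is represented by its *essential graph*. This is a chain graph, Markov equivalent to the DAGs in the class, with no induced subgraph $a\to b-c$. A positive density factorizes according to a DAG exactly when it factorizes according to the essential graph (see Shpitser, 2023, Proposition 2).

**Corollary 3.** *For any DAG, the members of its model with regular block kernels in the essential graph have a non-redundant, variationally independent likelihood that is shared by all equivalent DAGs. Each block satisfies (13) and (14). In the standard setting, the members with continuous positive block kernels have such a likelihood with continuous terms and no dependence on the numbering of the variables.*

*Proof:* Apply Corollary 2 to the essential graph. If $a\to b-c$ occurs in it, then $a$ and $c$ are adjacent. The edge must be $a\to c$, since there is no partially directed cycle. So every block has common parents, and Corollary 1 applies. For the last claim, use Theorem 3 in blocks with an unbounded vertex and the L-C terms in the others. $\square$

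## 7 EXAMPLES

Consider counts on any undirected graph, with $\phi_{\{i,j\}}=\exp(\theta_{ij}v_iv_j)$ on edges and no higher interactions. Poisson baseline conditionals give the auto-Poisson model, which exists only if every $\theta_{ij}\le0$. Poisson product-limit terms give an identified model for all real $\theta_{ij}$ and all positive rates. Its marginals are not Poisson in general. However, by (13), its largest coordinate has exactly the law of the largest of the independent Poisson variables, so all its moments are finite.

Next take $W_1\to V_1-V_2\leftarrow W_2$, with all four variables counts. The law of $V_1$ given $w$ generally depends on both $w_1$ and $w_2$, in a way constrained by the graph. Theorem 2 shows that the positive model is nevertheless described by three free objects: $r_1(v_1\mid w_1)$, $r_2(v_2\mid w_2)$ and an odds ratio $\phi(v_1,v_2)$. Number $W_1$ before $W_2$. The multipliers of $V_1$ then keep $Z(w)$ finite when $w_1>w_2$, and those of $V_2$ do so when $w_2\ge\max(w_1,1)$.

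Finally, consider the essential graph in Figure 1(e) of Shpitser (2023). It has a block $B-A-C$ and a complete block $\{D,E,F\}$ with parents $B,C$. Take real variables, reference values $0$, bilinear pairwise log-interactions, and $\log\phi_{\{D,E,F\}}=\gamma\,def$. With Gaussian baseline conditionals, the L-C normalizing function is infinite for every $\gamma\ne0$, because the cubic term dominates on an open cone. With Gaussian terms $\tilde r_k$ that are continuous in the parents, Theorem 3 gives a continuous density for every value of every coefficient. This likelihood is the same for all DAGs in the class.

## 8 DISCUSSION

We have shown that the interactions of the L-C likelihood can be completed to a variationally independent, non-redundant set of terms on unbounded state spaces. The single normalizing constant is replaced by a sequence of multipliers, each solving one scalar equation. Theorem 1 shows that a continuous parameterization must use some non-local term. Proposition 2 shows that local singularities of the interactions cannot be left unrestricted.

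The approach has limitations. The univariate terms depend on the chosen shells, much as the L-C terms depend on reference values, and in general they are neither marginals nor conditionals. We have proved the smooth, order-free version only for common parents, which covers undirected graphs and DAGs but not every chain graph. When parents differ, (10) can involve integrals over unbounded sets. Sums over boxes also remain expensive on graphs of large treewidth. Efficient estimation under these likelihoods, and the choice of shells, are left for future work.

## A PROOFS

**Proof of Lemma 1.** This is the Möbius inversion argument of Lauritzen (1996), in the conditional form used by Shpitser (2023).

The $E_k$ are commuting idempotents that preserve boundedness on boxes, and $\sum_C\Delta_C=I$. The operator $\Delta_C$ annihilates any function that omits $v_k$ for some $k\in C$. Applied to $\log p=\sum_D\log\psi_D$, it therefore leaves contributions only from cliques $D\supseteq C$, and for these $D^*\subseteq C^*$.

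Hence $\phi_C=1$ unless $C$ is a clique, the interactions lie in $\mathcal I_C$, and $a_k\in\mathcal A_k$. Since $p=\prod_C\phi_C$, the ratio $f/p$ depends only on $w$. It equals $Z$, which is thus regular.

Conversely, take $a_k\in\mathcal A_k$ and $\phi_C\in\mathcal I_C$ with $Z$ bounded on boxes. Since $Z\ge\int_{R_0}f\,dv$, the function $Z$ is regular, and $p=f/Z\in\mathcal M(\mathcal G)$. The normalization of $\phi_C$ gives $\Delta_D\log\phi_C=\log\phi_C$ if $D=C$, and $0$ otherwise. So $p$ has the given interactions. Also $\Delta_{\{k\}}\log p=\log a_k-E_k\log a_k$, so $p$ has the given main effects. $\square$

**Proof of Proposition 2.** (a) With point references the operators $\Delta_C$ involve only evaluations, so the algebra in Lemma 1 needs no bounds.

For a positive density, each $q_{k,n}$ lies in $(1,\infty)$, and each $Q_{k,\infty}$ is finite by (5). Thus (7) defines positive densities whenever the main effects are integrable on shells. On a box, the ratio of $\Phi\prod_kr_k$ to $p$ takes finitely many values, so $\Phi\prod_kr_k$ is integrable there.

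Conversely, suppose $\Phi\prod_kr_k$ is integrable on boxes. By induction on the steps, every integral in (10) is finite and positive, and (9) has the unique solution (14). The equality in (12) then gives $Z<\infty$. The resulting density has the prescribed terms, and its main effects are integrable on shells by (8).

(b) Let the cycle have length $L$, and choose $\alpha$ with $1-1/L<\alpha<1$. Let $J$ be a unit interval containing no reference value. On each edge of the cycle, put $\phi(x,y)=|x-y|^{-\alpha}$ for distinct $x,y\in J$, and $\phi=1$ otherwise. Let all other interactions be $1$. Any one of these edge terms, multiplied by bounded positive univariate densities, is integrable because $\alpha<1$.

Now take arbitrary positive main effects. For some $\delta>0$, the set $E\subseteq J$ on which all main effects of the cycle are at least $\delta$ has positive measure. Divide $J$ into $n$ equal intervals $J_1,\dots,J_n$. By convexity, the integral of the factors on the cycle is at least

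$$\delta^Ln^{\alpha L}\sum_{i=1}^n|E\cap J_i|^L\ \ge\ \delta^L|E|^L\,n^{\alpha L+1-L}.$$

The exponent of $n$ is positive and $n$ is arbitrary, so $Z=\infty$. $\square$
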